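\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Discarding units at the optimal rate: unbalanced optimal transport and the limits of nonnegative weighting under low smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching via multimarginal unbalanced optimal transport discards poorly matched units from every treatment arm. We determine how much accuracy this can buy. There are $N$ units, $J$ arms and $d$ bounded covariates. The outcome regressions are $\alpha$-H\"older, and the covariate densities of the arms are bounded, $\beta$-H\"older in $L^1$, and overlap somewhere. We assume $\alpha,\beta\in(0,1]$ and write $s=\alpha+\beta$. Among all estimators that use nonnegative, normalized, outcome-free weights and may choose their own target population, the minimax rate is
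\[\max\{N^{-1/2},\,N^{-Js/(2s+(J-1)d)}\}.\]
Unbalanced optimal transport with quadratic cost and suitably vanishing Kullback--Leibler penalties attains this rate for the causal effect in the matched sample. With two arms, no estimator of any kind has a better rate. For $d>2s$ the rate is faster than $N^{-s/d}$, which we show no such weights can beat for the average treatment effect. With undersmoothing, the matched difference in means gives uniformly valid confidence intervals for the matched-sample effect in every fixed dimension, without bias correction.
\end{abstract}

\section{Introduction}
Matching estimates causal effects by comparing units that have similar covariates but received different treatments. With continuous covariates the matches are inexact, and the remaining discrepancies bias the comparison. A common remedy is to drop units that have no close match. This improves the remaining matches, but it shrinks the sample and changes the population to which the estimate refers.

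\citet{GX} proposed to let multimarginal unbalanced optimal transport make this decision for all treatment arms at once. They derived limit laws for fixed penalty terms, centered at a quantity that differs from the causal effect. They argued informally that the penalties trade bias against variance, and that discarding from every arm is what sets the method apart from nearest-neighbor matching. They left open what happens when the penalties vanish, and which units are then discarded. This article quantifies the trade-off and shows that, up to Lipschitz smoothness, no nonnegative weighting method improves on the resulting rate.

\subsection{Existing results and remaining challenges}
Matching methods that keep all treated units suffer from a curse of dimensionality. Even in smooth models, nearest-neighbor matching on $d$ covariates has a bias of order $N^{-2/d}$ \citep{AI}; see \citet{Viel} for recent refinements. For optimal pair matching, \citet{Jin} proves that the imbalance is negligible at the parametric scale when $d\le3$, and gives counterexamples for every $d\geq4$. The usual remedies adjust by regression or use weights of both signs \citep{LDH,HM}. To reach the parametric rate they need smoothness that grows with $d$.

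Changing the target population is an established response to limited overlap \citep{Crump,Rosenbaum,LiLi}, and \citet{King} compute the frontier between balance and sample size for a given data set. \citet{Kallus} and \citet{AK} find optimal weights for the worst outcome regression given the realized covariates and treatments. That criterion gives no credit for the cancellation of discrepancies across matches, which drives the results below.

In a separate literature, \citet{Robins08,Robins09,Robins17} identify $N^{-2s/(2s+d)}$ as the minimax rate for an average treatment effect when $d>2s$. Here $s$ is the sum of the smoothness indices of the outcome regression and the propensity score. Their upper bound uses higher-order influence functions, strict overlap and a sufficiently smooth covariate density. \citet{Robins08} also observe that, for certain constant parameters, differences within very small cells achieve rates of this type. This idea, which is related to pairwise differencing \citep{HP}, is the closest antecedent of our result for two arms.

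The statistical theory of unbalanced optimal transport itself concerns the estimation of population transport costs, plans and maps \citep{Sejourne,APP,PII}. It does not bound the confounding bias of the matched comparison.

\subsection{Outline of the results}
We assume that the outcome regressions have smoothness $\alpha\le1$, and that the covariate densities of the $J$ arms are bounded, have smoothness $\beta\le1$ and overlap somewhere. Let $s=\alpha+\beta$. The target is the average causal effect in the matched sample.

Let $\varepsilon$ be the entropic penalty and $\rho$ the marginal penalty. The relevant length scale is $h=(\varepsilon+J\rho)^{1/2}$. We take $h$ at most of the order $N^{-1/d}$ of the distance between neighboring units. We also assume that $\rho/\varepsilon$ is bounded, unless $h$ is polynomially smaller than that distance. Theorem \ref{thm:upper} shows that the variance is then $O(1/m)$, where $m=N^Jh^{(J-1)d}$, and that the bias is $O(h^{\alpha+\beta}+1/m)$. A single match has a discrepancy of order $h^\alpha$. The extra factor $h^\beta$ comes from a reflection symmetry, which we can exploit because the optimal plan depends only weakly on distant units.

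Theorem \ref{thm:lower} is the converse. Any nonnegative, normalized, outcome-free weights with effective sample size $m$ have worst-case bias at least of order $h^{\alpha+\beta}$, whatever population they target. The reason is that such weights cannot cancel the bias of a unit with fewer than $J-1$ close neighbors.

Together the theorems give the minimax rate for this class of estimators. To our knowledge, its dependence on $J$ is new, as is its attainment by an optimal transport method. In the Lipschitz case with two arms and $d>4$, the rate is $N^{-4/(d+4)}$. In the same case, weights of this kind cannot estimate the average treatment effect faster than $N^{-2/d}$.

\section{The unbalanced matching problem}
\subsection{The optimal plan}
Unit $i\in\{1,\ldots,N\}$ has covariates $X_i\in\R^d$ and treatment $T_i\in\{1,\ldots,J\}$, where $J\ge2$. A \emph{tuple} $I=(i_1,\ldots,i_J)$ consists of one unit from each arm, with $T_{i_j}=j$. Its cost is $c_I=\sum_j|X_{i_j}-\bar X_I|^2$, where $\bar X_I$ is the mean covariate of its members. Let $\hat\mu_j$ be the empirical covariate distribution of arm $j$, and let $\pi_j\gamma$ be the $j$-th marginal of $\gamma$. With Kullback--Leibler penalties, the problem of \citet{GX} is
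\begin{equation}\label{eq:uot}
\min_{\gamma\ge0}\ \sum_Ic_I\gamma_I+\varepsilon KL\Big(\gamma\,\Big\|\bigotimes_j\hat\mu_j\Big)+\rho\sum_jKL(\pi_j\gamma\,\|\,\hat\mu_j),\qquad\varepsilon>0,\ \rho\ge0.
\end{equation}

It is convenient to rescale. Put $H(t)=t\log t-t$ and $w_i=\sum_{I\ni i}\gamma_I$. From now on, $\gamma$ denotes the minimizer over nonnegative arrays of
\[\Phi(\gamma)=\sum_I\big[c_I\gamma_I+\varepsilon H(\gamma_I)\big]+\rho\sum_iH(w_i).\]
This function is strictly convex and coercive, and $H'(0+)=-\infty$. The minimizer is therefore unique, positive, and characterized by
\begin{equation}\label{eq:foc}
\gamma_I^{\varepsilon}\prod_{i\in I}w_i^{\rho}=e^{-c_I}.
\end{equation}
The first-order conditions of \eqref{eq:uot} differ from \eqref{eq:foc} by a factor that is the same for all $I$. Hence the solution of \eqref{eq:uot} is a scalar multiple of $\gamma$, and the scalar cancels from all estimators below.

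Define
\[h^2=\varepsilon+J\rho,\qquad\kappa_I=e^{-c_I/h^2},\qquad o_I=\sum_{I'\neq I,\ I'\cap I\ne\emptyset}\kappa_{I'}.\]
Inserting $w_i\ge\gamma_I$ into \eqref{eq:foc} gives $\gamma_I\le\kappa_I$. It follows that $w_i\le\gamma_I+o_I$ for $i\in I$, so $\gamma_I^\varepsilon(\gamma_I+o_I)^{J\rho}\ge\kappa_I^{\varepsilon+J\rho}$. Therefore
\begin{equation}\label{eq:sandwich}
\max\big\{\kappa_I-o_I,\ \kappa_I(1+o_I/\kappa_I)^{-J\rho/\varepsilon}\big\}\le\gamma_I\le\kappa_I.
\end{equation}

\subsection{Locality of the plan}
The system \eqref{eq:foc} couples all units. The following deterministic result shows that the coupling is weak at distances much larger than $h$. For $x\in\R^d$ let
\[r_I(x)=\min_{i\in I}\frac{|X_i-x|}{h},\qquad Z(x)=\sum_i\Big(1+\frac{|X_i-x|}{h}\Big)^{-(d+1)}.\]
The quantity $Z(x)$ is a soft count of the units near $x$.

\begin{proposition}\label{prop:local}
Suppose $\rho\le K\varepsilon$. Let $\gamma^{-z}$ be the optimal plan after deleting unit $z$, extended by zero to the tuples that contain $z$. There are $a,C>0$, depending only on $d,J,K$, such that for every configuration and every tuple $I$,
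\[|\gamma_I-\gamma_I^{-z}|\le C\,\kappa_I^{1/2}\,Z(X_z)^{J/2}\exp\big(-a\sqrt{r_I(X_z)}\big).\]
\end{proposition}

This is a stabilization property in the spirit of \citet{PY}. Its proof adapts the hole-filling device of \citet{Widman}.

\section{Causal effects in the matched sample}
We observe independent copies $(X_i,T_i,Y_i)$ of $(X,T,Y)$, where $Y=Y(T)$ and $Y(1),\ldots,Y(J)$ are potential outcomes. The arm sizes are thus random. We call $(X_i,T_i)_{i\le N}$ the \emph{design}. Fix $\alpha,\beta\in(0,1]$ and $L\geq1$, and put $s=\alpha+\beta$. The class $\mathcal P$ consists of all laws that satisfy the following assumption.

\begin{assumption}\label{ass:model}
The covariates take values in $[0,1]^d$, and for $j=1,\ldots,J$:
\begin{enumerate}
\item (Weak unconfoundedness) $Y(j)$ is independent of $\one\{T=j\}$ given $X$.
\item (Densities) $P(X\in A,T=j)=\int_Ap_j$, where $p_j\le L$ and
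\[\int_{\R^d}|p_j(x+v)-p_j(x)|\dd x\le L|v|^\beta\qquad\text{for all }v\in\R^d.\]
\item (Overlap somewhere) $\int\prod_kp_k\ge1/L$.
\item (Outcomes) The regression $f_j(x)=\E[Y(j)\mid X=x]$ satisfies $|f_j|\le L$ and $|f_j(x)-f_j(y)|\le L|x-y|^\alpha$ on $[0,1]^d$. The noise $\eta=Y-f_T(X)$ satisfies $\sigma_T^2(X):=\E[\eta^2\mid X,T]\ge1/L$ and $\E[\eta^4\mid X,T]\le L$.
\end{enumerate}
\end{assumption}

With $\beta=1$, part 2 allows bounded densities of bounded variation, including densities with jumps. Part 3 allows the arms to have different supports.

\begin{definition}\label{def:rule}
A \emph{weighting rule} maps the design to weights $\omega_i\ge0$ that sum to one in each nonempty arm, and to a probability measure $\hat\nu$ on $[0,1]^d$. Its estimates and targets are, for $j\ne l$,
\[\hat\tau_{jl}=\sum_{i:T_i=j}\omega_iY_i-\sum_{i:T_i=l}\omega_iY_i,\qquad\tau_{jl}(\hat\nu)=\int(f_j-f_l)\dd\hat\nu.\]
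The \emph{transport rule} is given by
\[M=\sum_I\gamma_I,\qquad\omega_i=\frac{w_i}{M},\qquad\hat\nu=\frac1J\sum_i\omega_i\delta_{X_i}.\]
If some arm is empty, it uses uniform weights within arms and the empirical distribution of $X$.
\end{definition}

Weighting rules include nearest-neighbor, caliper, pair and full matching without bias correction. They also include normalized inverse propensity weighting, overlap weighting and entropy balancing. All contrasts refer to the same population $\hat\nu$, so they are mutually consistent. If $f_j-f_l$ is constant, $\tau_{jl}(\hat\nu)$ is the average treatment effect.

The transport rule averages outcome differences with respect to the plan. Definition 1 of \citet{GX} instead imputes an outcome for every unit from the conditional measures of the plan. When those are normalized, every unit counts equally again and the discarding is undone. That version is a weighting rule for the average treatment effect, so Theorem \ref{thm:lower}.B applies to it.

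For any weighting rule, the error $\hat\tau_{jl}-\tau_{jl}(\hat\nu)$ has the following conditional mean and variance given the design:
\begin{equation}\label{eq:BV}
\begin{gathered}
B_{jl}=B_j-B_l,\qquad\text{where}\quad B_j=\sum_{i:T_i=j}\omega_if_j(X_i)-\int f_j\dd\hat\nu,\\
V_{jl}=\sum_{i:T_i\in\{j,l\}}\omega_i^2\sigma_{T_i}^2(X_i).
\end{gathered}
\end{equation}
We write $\|\omega\|^2=\sum_i\omega_i^2$ and call $1/\E\|\omega\|^2$ the effective sample size.

\section{Statistical properties under vanishing penalties}
The penalties are nonrandom and may depend on $N$. Fix $K\ge1$ and put
\[m=N^Jh^{(J-1)d}.\]
This is the order of the expected number of tuples with diameter at most $h$.

\begin{assumption}\label{ass:pen}
We have $m\ge1$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $Nh^d\le K$ and $\rho\le K\varepsilon$;
\item[(b)] $Nh^d\le N^{-1/K}$, with no restriction on $\rho/\varepsilon$.
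\end{enumerate}
\end{assumption}

The assumption covers every order of $m$ from $1$ to $N$, and no weighting rule has an effective sample size above $N$. It allows the choice $\rho=o(\varepsilon)$ suggested by \citet{GX}. Throughout, $a$ and $C$ denote positive constants that depend only on $d,J,\alpha,\beta,L,K$ and may change from line to line. All bounds hold once $N$ exceeds such a constant.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:model} and \ref{ass:pen}, the transport rule satisfies, for all $j\neq l$,
\[\E\|\omega\|^2\le\frac Cm,\qquad|\E B_{jl}|\le C\Big(h^s+\frac1m\Big),\qquad\E\big(\hat\tau_{jl}-\tau_{jl}(\hat\nu)\big)^2\le C\Big(h^{2s}+\frac1m\Big).\]
\end{theorem}

The term $1/m$ in the bias comes from dividing by the random mass $M$. The main term can be written as $h^s=(m/N^J)^{s/((J-1)d)}$. The next theorem shows that it cannot be improved. Define
\[R_N=\max\big\{N^{-1/2},\ N^{-Js/(2s+(J-1)d)}\big\}.\]

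\begin{theorem}\label{thm:lower}
Let $L$ exceed a constant that depends only on $d$ and $J$.
\begin{enumerate}
\item[A.] Let $0<\bar m\le N$. Every weighting rule with $\sup_{\mathcal P}\E\|\omega\|^2\le1/\bar m$ satisfies
\[\sup_{\mathcal P}\max_{j\ne l}|\E B_{jl}|\ge a\Big(\frac{\bar m}{N^J}\Big)^{s/((J-1)d)}.\]
\item[B.] Every weighting rule satisfies, for all $j\ne l$,
\[\sup_{\mathcal P}\big|\E\hat\tau_{jl}-\E[Y(j)-Y(l)]\big|\ge aN^{-s/d}.\]
The same bound holds for the target $\E[f_j(X)-f_l(X)\mid T=l]$.
\item[C.] Let $J=2$. For arbitrary $\hat\tau$ and $\hat\nu$, which may both depend on all the data,
\[\sup_{\mathcal P}\E\big(\hat\tau-\tau_{12}(\hat\nu)\big)^2\ge aR_N^2.\]
\end{enumerate}
\end{theorem}

In the laws used for part A, $X$ is uniform and all propensity scores converge uniformly to $1/J$. The obstruction is therefore caused neither by poor overlap nor by an unknown covariate density. All three parts perturb the design and the outcome regression by correlated bumps, as in \citet{Robins09}. Part C is their argument adapted to a constant effect. Parts A and B do not rest on a testing problem: they use the sign constraint on the weights.

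\begin{corollary}\label{cor:minimax}
For $L$ as in Theorem \ref{thm:lower},
\[aR_N^2\le\inf_{\text{weighting rules}}\ \sup_{\mathcal P}\ \max_{j\ne l}\ \E\big(\hat\tau_{jl}-\tau_{jl}(\hat\nu)\big)^2\le CR_N^2.\]
The transport rule attains the upper bound when $\rho\le K\varepsilon$ and $h$ equals
\[h_*=\min\big\{N^{-1/d},\ N^{-J/(2s+(J-1)d)}\big\}.\]
If $d>2s$, the restriction on $\rho/\varepsilon$ can be dropped. If $J=2$, the infimum can be taken over all estimators and target populations.
\end{corollary}

For $d>2s$, the rate $R_N$ is polynomially faster than $N^{-s/d}$. By Theorem \ref{thm:lower}.A, a rule can attain it only if its worst-case effective sample size is a vanishing fraction of $N$. The gain shrinks as arms are added. For example, with $\alpha=\beta=1$ and $d=7$, the exponent is $4/11$ for two arms and $1/3$ for three, and it tends to $2/7$ as $J$ grows.

For $J\ge3$ we claim optimality only among weighting rules. Under their stronger conditions, the estimators of \citet{Robins17} have a faster rate that does not depend on $J$.

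We next turn to inference. Partition $[0,1]^d$ into cubes of side $1/\lceil N^{1/(2d)}\rceil$. Let $\hat f_i$ be the mean outcome of the units that share both the arm and the cube of unit $i$, including $i$ itself. Put
\[\hat V_{jl}=\sum_{i:T_i\in\{j,l\}}\omega_i^2(Y_i-\hat f_i)^2.\]

\begin{corollary}\label{cor:clt}
Let Assumption \ref{ass:pen} hold with $m\to\infty$ and $mh^{2s}\to0$. Then the transport rule satisfies, uniformly over $\mathcal P$,
\[\frac{\hat\tau_{jl}-\tau_{jl}(\hat\nu)}{\hat V_{jl}^{1/2}}\rightsquigarrow\mathcal N(0,1),\qquad\hat V_{jl}=O_P(1/m).\]
\end{corollary}

For $d<2s$, the choice $h=h_*$ gives confidence intervals of length $O_P(N^{-1/2})$. For $d\ge2s$, letting $h/h_*$ tend to zero slowly gives intervals whose length exceeds $R_N$ by an arbitrarily slowly growing factor.

The last result describes which units are kept when $h$ is below the distance between neighbors.

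\begin{proposition}\label{prop:limit}
Fix a law in $\mathcal P$. Let Assumption \ref{ass:pen} hold with $m\to\infty$ and $Nh^d\to0$, and put $p_*=\prod_kp_k$. Then $\sum_I|\gamma_I-\kappa_I|=o_P(M)$. For every bounded measurable $g$, in probability,
\[\int g\dd\hat\nu\to\frac{\int gp_*}{\int p_*},\qquad mV_{jl}\to\frac{\int(\sigma_j^2+\sigma_l^2)p_*}{J^{d/2}(2\pi)^{(J-1)d/2}(\int p_*)^2}.\]
\end{proposition}

In this regime the method keeps the tuples of diameter $O(h)$ and gives them Gaussian weights. The matched population has density proportional to the product of the arm densities. To first order, the penalties matter only through $\varepsilon+J\rho$.

\section{Conclusion}
Up to Lipschitz smoothness, matching by unbalanced optimal transport estimates the matched-sample effect at the best rate available to any weighting rule. When $d>2s$, discarding most units is necessary for this rate. The price is a change of target population, which Proposition \ref{prop:limit} identifies.

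We have not treated smoothness above one, penalties with $Nh^d\to\infty$, or a data-driven choice of $h$. The optimality statements concern rates, and the best constants remain open.

\appendix
\section{Proofs}
Let $\delta_I$ be the diameter of the tuple $I$ divided by $h$. Since $c_I\ge h^2\delta_I^2/2$, we have $\kappa_I\le e^{-\delta_I^2/2}$. For every $\theta>0$, $t\geq0$ and $x\in\R^d$,
\begin{equation}\label{eq:count}
\sum_{I:\,r_I(x)\le t}\kappa_I^\theta\le C_\theta(1+t)^{J(d+1)}Z(x)^J.
\end{equation}
Indeed, each member of such a tuple satisfies $1+|X_i-x|/h\le(1+t)(1+\delta_I)$. Hence
\[\kappa_I^\theta\le C_\theta(1+\delta_I)^{-J(d+1)}\le C_\theta(1+t)^{J(d+1)}\prod_{i\in I}(1+|X_i-x|/h)^{-(d+1)},\]
and the products on the right sum to at most $Z(x)^J$.

\subsection{Proof of Proposition \ref{prop:local}}
\begin{proof}
Write $r_I=r_I(X_z)$ and $Z=Z(X_z)\geq1$. For $x,y\ge0$ define
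\[S(x,y)=H(x)+H(y)-2H\Big(\frac{x+y}2\Big)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}.\]
This function is jointly convex and homogeneous of degree one, hence subadditive. It vanishes on the diagonal and satisfies $0\le S(x,y)\le x+y$. By Pinsker's inequality, $(x-y)^2\le2(x+y)S(x,y)$. For $S_I=S(\gamma_I,\gamma_I^{-z})$, the upper bound in \eqref{eq:sandwich} gives
\begin{equation}\label{eq:S}
S_I\le2\kappa_I,\qquad(\gamma_I-\gamma_I^{-z})^2\le4\kappa_IS_I.
\end{equation}

\noindent\emph{Step 1: an exchange inequality.}
Let $A$ be a set of tuples that do not contain $z$. Let $\partial A$ consist of the tuples outside $A$ that share a unit with some tuple in $A$. On $A$, replace both $\gamma$ and $\gamma^{-z}$ by their average. Each modified plan is feasible for its own problem, so the sum of the two values of $\Phi$ does not decrease.

The sum of the two plans is unchanged, and therefore so is the total cost. The entropic terms decrease by $\varepsilon\sum_{I\in A}S_I$. The marginal terms change only at units $i$ that belong to a tuple in $A$. Write $\tilde w_i$ and $\tilde w_i^{-z}$ for the modified marginals. By subadditivity, the change at such a unit is
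\[\rho\big[S(\tilde w_i,\tilde w_i^{-z})-S(w_i,w_i^{-z})\big]\le\rho S(\tilde w_i,\tilde w_i^{-z})\le\rho\sum_{I\ni i,\ I\notin A}S_I.\]
Summing over these units yields
\begin{equation}\label{eq:exchange}
\varepsilon\sum_{I\in A}S_I\le J\rho\sum_{I\in\partial A}S_I.
\end{equation}

\noindent\emph{Step 2: filling the hole.}
For $t\ge0$ let $A_t=\{I:r_I>t\}$ and $F(t)=\sum_{I\in A_t}S_I$. By \eqref{eq:count}--\eqref{eq:exchange}, $F(0)\le CZ^J$.

Let $n\ge1$ be an integer. A tuple in $\partial A_{t+n}$ has a member farther than $(t+n)h$ from $X_z$. So it either lies in $A_t\setminus A_{t+n}$, or it has $r_I\le t$ and $\delta_I>n$. In the second case $\kappa_I\le e^{-n^2/4}\kappa_I^{1/2}$. Thus
\[\varepsilon F(t+n)\le J\rho\Big[F(t)-F(t+n)+Ce^{-n^2/4}(1+t)^{J(d+1)}Z^J\Big].\]
With $q=JK/(1+JK)<1$, this implies
\[F(t+n)\le qF(t)+Ce^{-n^2/4}(1+t)^{J(d+1)}Z^J.\]
Iterating $n$ times from $t=0$ gives $F(n^2)\le Ce^{-an}Z^J$, which also holds for $n=0$.

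If $r_I>0$, choose $n\geq0$ with $n^2<r_I\le(n+1)^2$ and use $S_I\le F(n^2)$ in \eqref{eq:S}. If $r_I=0$, use $|\gamma_I-\gamma_I^{-z}|\le\kappa_I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We split the proof into two lemmas and the main argument. Two facts are used repeatedly. Note that $Nh^d\le K$ in both cases of Assumption \ref{ass:pen}.

First, suppose that at most $J+1$ units have fixed positions and that the others are independent, with covariate densities at most $JL$. For fixed $x$, the random terms of $Z(x)$ lie in $[0,1]$ and have total mean at most $CNh^d$. Hence
\begin{equation}\label{eq:Z}
\E e^{Z(x)}\le e^{J+1}\exp(CNh^d)\le C.
\end{equation}

Second, let $\kappa(x)$ be the value of $\kappa_I$ for a tuple at $x=(x_1,\ldots,x_J)$. In each coordinate, the cost is a quadratic form in $(x_k-x_1)_{k\ge2}$ with determinant $1/J$. Hence
\begin{equation}\label{eq:gauss}
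\int\kappa(x)^\theta\dd x_2\cdots\dd x_J=J^{d/2}(\pi h^2/\theta)^{(J-1)d/2},\qquad\E\sum_I\kappa_I^\theta\le C_\theta m.
\end{equation}

\begin{lemma}\label{lem:mass}
We have $am\le\E M\le Cm$, and $\E\sum_iw_i^k\le Cm$ for $k=2,4$.
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich} and \eqref{eq:count}, $w_i\le CZ(X_i)^J$. For $k=1,2,4$ this gives
\begin{equation}\label{eq:wk}
w_i^k\le CZ(X_i)^{J(k-1)}\sum_{I\ni i}\kappa_I.
\end{equation}
Sum over $i$, condition on the members of $I$, and apply \eqref{eq:Z} and \eqref{eq:gauss}. This proves the upper bounds.

For the lower bound, condition on $J$ given units forming a tuple $I$ at $x$. Any other tuple that meets $I$ uses between $1$ and $J-1$ further units, so
\begin{equation}\label{eq:o}
\E[o_I\mid x]\le C\sum_{k=1}^{J-1}(Nh^d)^k\le CNh^d.
\end{equation}
Suppose $x_k=x_1+u_k$ with $|u_k|\le h$ for all $k$. Then $\kappa_I\ge e^{-J}$, and \eqref{eq:sandwich} gives $\E[\gamma_I\mid x]\ge a$. In case (a) this follows from the second lower bound and Jensen's inequality, and in case (b) from the first lower bound. Moreover,
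\[\int\prod_kp_k(x_1+u_k)\dd x_1\ge\frac1L-JL^Jh^\beta\ge\frac1{2L}.\]
Now integrate over $u_2,\ldots,u_J$ and multiply by the number $(N)_J=N!/(N-J)!$ of ordered choices of units.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $f$ be one of $f_1,\ldots,f_J$, let $j\ne l$, and put
\[D=D_{jl}(f)=\sum_I\gamma_I\big(f(X_{i_j})-f(X_{i_l})\big).\]
Then $\Var M\le Cm$, $\Var D\le Cmh^{2\alpha}$ and $|\E D|\le Cmh^s$.
\end{lemma}
\begin{proof}
Steps 1 and 2 treat case (a) of Assumption \ref{ass:pen}, and Step 3 treats case (b).

\medskip\noindent\emph{Step 1: variances.}
Let $G=\sum_I\gamma_Ig_I$, where $g_I$ is a fixed function of the positions in $I$ with $|g_I|\le1+\delta_I$. Both $M$ and $D/(Lh^\alpha)$ have this form. We show that
\begin{equation}\label{eq:var}
\Var G\le Cm.
\end{equation}
Let $G^{-z}$ be the value of $G$ after deleting unit $z$, and put $U=\sum_I\kappa_I^{1/4}\exp(-a\sqrt{r_I(X_z)})$. Proposition \ref{prop:local} gives $|G-G^{-z}|\le CZ(X_z)^{J/2}U$. Summing \eqref{eq:count} over unit intervals of $r_I$ gives $U\le CZ(X_z)^J$. Thus
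\[(G-G^{-z})^2\le CZ(X_z)^{2J}U.\]
Expand $U$, condition on $z$ and the members of $I$, and apply \eqref{eq:Z} and \eqref{eq:gauss}. The tuples that contain $z$ contribute at most $C(Nh^d)^{J-1}$ to the expectation, and the others at most $C(Nh^d)^J$. Both are at most $Cm/N$. The Efron--Stein inequality $\Var G\le\sum_z\E(G-G^{-z})^2$ now gives \eqref{eq:var}.

\medskip\noindent\emph{Step 2: reflection.}
Extend $f$ to $\R^d$ with the same H\"older constant. Place one unit of arm $k$ at $x_k$ for each $k$, and draw $N-J$ further units independently from $p=(p_1,\ldots,p_J)$. Let $\Gamma(x;p)\le\kappa(x)$ be the expected mass that the optimal plan gives to the tuple of placed units. Then
\[\E D=(N)_J\int\big(f(x_j)-f(x_l)\big)\,\Gamma(x;p)\prod_kp_k(x_k)\dd x.\]
Put $y=(x_j+x_l)/2$ and $u_k=x_k-y$. We use $y$ and $u=(u_k)_{k\ne l}$ as coordinates, with constant Jacobian. The kernel $\kappa$ and the scaled diameter $\delta$ depend only on $u$, and $|u_k|\le h\delta$.

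The map $u\mapsto-u$ reflects the tuple through $y$ and exchanges the positions $x_j$ and $x_l$. Reflecting all units through $y$ leaves the costs, and hence the plan, unchanged. The expected mass of the reflected tuple under $p$ is therefore $\Gamma(x;p^y)$, where $p_k^y(v)=p_k(2y-v)$. It follows that
\begin{equation}\label{eq:reflect}
2\E D=(N)_J\int\big(f(x_j)-f(x_l)\big)\Big[\Gamma(x;p)\prod_kp_k(y+u_k)-\Gamma(x;p^y)\prod_kp_k(y-u_k)\Big]\dd x.
\end{equation}
The absolute value of the bracket is at most
\begin{equation}\label{eq:bracket}
L^{J-1}\kappa\sum_k|p_k(y+u_k)-p_k(y-u_k)|+L^J|\Gamma(x;p)-\Gamma(x;p^y)|.
\end{equation}
For fixed $u$, the first term integrates over $y\in\R^d$ to at most $C\kappa(h\delta)^\beta$.

For the second term, change the laws of the $N-J$ further units from $p$ to $p^y$ one at a time. In the step for unit $z$, we may subtract the mass $\gamma_I^{-z}$ from both expectations, since it does not depend on that unit. If $X_z=y+v$, then $r_I(X_z)\ge|v|/h-\delta$. Also, $\kappa^{1/4}e^{a\sqrt\delta}\le C$. By Proposition \ref{prop:local} and \eqref{eq:Z}, whatever the arm of $z$,
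\[\E\big[\,|\gamma_I-\gamma_I^{-z}|\ \big|\ X_z=y+v,\ T_z\big]\le C\kappa^{1/4}\chi(v),\qquad\chi(v)=e^{-a\sqrt{|v|/h}}.\]
Consequently,
\[|\Gamma(x;p)-\Gamma(x;p^y)|\le CN\kappa^{1/4}\sum_k\int\chi(v)\,|p_k(y+v)-p_k(y-v)|\dd v.\]
Its integral over $y$ is at most $C\kappa^{1/4}h^\beta$, by Assumption \ref{ass:model} and the bound
\begin{equation}\label{eq:envelope}
N\int\chi(v)|v|^\beta\dd v\le Ch^\beta.
\end{equation}
Thus \eqref{eq:bracket} integrates over $y$ to at most $C\kappa^{1/4}h^\beta$. Finally use $|f(x_j)-f(x_l)|\le L(h\delta)^\alpha$ in \eqref{eq:reflect} and integrate over $u$. This gives $|\E D|\le Cmh^{\alpha+\beta}$.

\medskip\noindent\emph{Step 3: arbitrary $\rho/\varepsilon$.}
Assume case (b) and put $\Lambda=\log N$. Let $\gamma^\circ$ minimize $\Phi$ among plans that vanish whenever $\delta_I>\Lambda$, and let $w^\circ$ be its marginals. As before, $\gamma_I^\circ\le\kappa_I$.

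We first compare $\gamma^\circ$ with $\gamma$. Setting the entries of $\gamma$ with $\delta_I>\Lambda$ to zero changes each by at most $e^{-\Lambda^2/2}$ and does not increase the cost. On $[0,N^J]$ we have $|H(x)-H(y)|\le N^C|x-y|^{1/2}$. Hence $\Phi(\gamma^\circ)-\Phi(\gamma)\le h^2N^Ce^{-\Lambda^2/4}$. On the other hand, optimality of $\gamma$ and subadditivity of $S$ give
\begin{align*}
\Phi(\gamma^\circ)-\Phi(\gamma)&\ge\Phi(\gamma^\circ)+\Phi(\gamma)-2\Phi\Big(\frac{\gamma+\gamma^\circ}2\Big)\\
&=\varepsilon\sum_IS(\gamma_I,\gamma_I^\circ)+\rho\sum_iS(w_i,w_i^\circ)\ \ge\ \frac{h^2}J\sum_iS(w_i,w_i^\circ).
\end{align*}
Therefore $\sum_i|w_i-w_i^\circ|\le N^Ce^{-\Lambda^2/8}$, which is smaller than any power of $1/N$. Both $M$ and $D$ are linear in the marginals with bounded coefficients, and $m\ge1$ implies $h\ge N^{-C}$. So it suffices to prove the lemma for $\gamma^\circ$.

Join two units if their distance is at most $\Lambda h$. The restricted problem separates over the connected components of this graph, so deleting $z$ affects only the tuples in its component. Let $\mathcal B$ be the centered ball of radius $2\Lambda h$. Then $\lambda:=JLN|\mathcal B|\le CN^{-1/K}\Lambda^d$. By counting spanning trees, the component of $z$ has $n$ units with probability at most $(C\lambda)^{n-1}$.

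A component with fewer than $J$ units contains no tuple. If the component of $z$ has exactly $J$ units, it contains at most one tuple, and that tuple contains $z$. In general $|G-G^{-z}|\le Cn^J$. Hence
\[\E(G-G^{-z})^2\le C(Nh^d)^{J-1}+C\sum_{n>J}n^{2J}(C\lambda)^{n-1}\le C(Nh^d)^{J-1},\]
and the variance bounds follow as in Step 1.

In Step 2, only tuples with $\delta\le\Lambda$ now matter, and the change in mass is at most $\kappa$ times the indicator that $z$ is connected to the tuple. By counting paths with $n$ intermediate units, the conditional probability of this event given $X_z=y+v$ is at most
\[\chi(v)=\sum_{n\ge0}(JLN)^n\,\one_{\mathcal B}^{*(n+1)}(v),\]
where the star denotes a convolution power. This function satisfies
\[N\int\chi(v)|v|^\beta\dd v\le\sum_{n\ge0}\lambda^{n+1}\big(2(n+1)\Lambda h\big)^\beta\le Ch^\beta.\]
This is \eqref{eq:envelope}, and the rest of Step 2 is unchanged.
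\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Omega=\{M\ge\E M/2\}$. The two lemmas and Chebyshev's inequality give $P(\Omega^c)\le C/m$. We always have $\|\omega\|^2\le J$ and $|B_{jl}|\le4L$. On $\Omega$,
\begin{equation}\label{eq:onOmega}
\|\omega\|^2\le\frac C{m^2}\sum_iw_i^2,\qquad B_j=\frac1{JM}\sum_{k\ne j}D_{jk}(f_j).
\end{equation}
Each $D$ in this sum has $(\E D^2)^{1/2}\le C(mh^s+m^{1/2}h^\alpha)$. It follows that $\E\|\omega\|^2\le C/m$ and $\E B_{jl}^2\le C(h^{2s}+1/m)$. By \eqref{eq:BV}, this proves the first and third claims.

For the second claim, note that $|\one_\Omega/M-1/\E M|\le C|M-\E M|/m^2$, both on and off $\Omega$. The Cauchy--Schwarz inequality gives
\[\Big|\E\frac{D\one_\Omega}M\Big|\le\frac{|\E D|}{\E M}+\frac C{m^2}(\E D^2)^{1/2}(\Var M)^{1/2}\le C\Big(h^s+\frac1m\Big).\]
The event $\Omega^c$ contributes at most $C/m$ to $|\E B_{jl}|$.
\end{proof}

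\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $b>0$ satisfy $Nb^d\le1$, and put $u=b^\beta$ and $v=b^\alpha$. Both are as small as we wish once $N$ is large. Let $\psi(t)=\cos(\pi t/2)\one\{|t|\le1\}$, and define
\[\psi_k(x)=\prod_{r=1}^d\psi(x_r/b-k_r),\qquad k\in\mathbb Z^d.\]
Only finitely many of these functions are nonzero on the cube. They are nonnegative, at most $2^d$ are nonzero at any point, and $\sum_k\psi_k^2=1$. The kernel $Q(x,y)=\sum_k\psi_k(x)\psi_k(y)$ therefore takes values in $[0,1]$ and equals one on the diagonal. It vanishes unless $|x-y|_\infty<2b$.

Let $\xi$ be a linear combination of the $\psi_k$ with coefficients in $[-2,2]$. Then $\xi$ is bounded, $v\xi$ is $\alpha$-H\"older and $u\xi$ is $\beta$-H\"older, with constants that depend only on $d$. Below, the densities vanish outside the cube, which adds $O(|y|)$ to their $L^1$-modulus under a shift by $y$. The potential outcomes take values in $\{-1,1\}$, have the stated conditional means, and are independent of $T$ given $X$. All the laws then belong to $\mathcal P$ if $L$ exceeds a constant depending on $d$ and $J$.

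We use the following fact. The posterior mean of a uniform random sign is $\tanh t$, where $t$ is half the log-likelihood ratio, and $|\tanh t-t|\le t^2$.

\medskip\noindent\emph{Part A.}
Let $\zeta_{kj}$ be independent uniform signs, and let $\bar\zeta_k$ be their average over $j$. Define
\[\xi_j=\sum_k(\zeta_{kj}-\bar\zeta_k)\psi_k,\qquad p_j=\frac{1+u\xi_j}J.\]
Since $\sum_j\xi_j=0$, the covariates are uniform. For each $j$, consider the law with $f_j=v\xi_j$ and $f_l=0$ for all $l\neq j$. Under this law,
\[B_{jl}=v\Big(\sum_{i:T_i=j}\omega_i\xi_j(X_i)-\int\xi_j\dd\hat\nu\Big).\]
These $J$ laws have the same design distribution. When we sum over $j$, the terms involving $\hat\nu$ cancel. Let $\Delta$ be the supremum in the statement, and let $\E$ now include the average over the signs. Then
\begin{equation}\label{eq:sumbias}
J\Delta\ge v\,\E\sum_i\omega_i\,\E[\xi_{T_i}(X_i)\mid\text{design}].
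\end{equation}

Changing $\zeta_{kj}$ from $-1$ to $1$ adds $2\psi_k(\one\{l=j\}-1/J)$ to $\xi_l$. Let $N_k$ be the number of units with $\psi_k(X_i)>0$. We condition on the design and on all other signs, apply the fact above, and then average over the other signs. This gives
\[\E[\zeta_{kj}\mid\text{design}]=u\sum_i\psi_k(X_i)\Big(\one\{T_i=j\}-\frac1J\Big)+O(u^2N_k^2).\]
The leading terms sum to zero over $j$, so the same expansion holds for $\zeta_{kj}-\bar\zeta_k$. Let $n_i$ be the number of units $i'$, including $i$, with $|X_{i'}-X_i|_\infty<2b$. Then
\begin{align*}
\E[\xi_{T_i}(X_i)\mid\text{design}]&=u\sum_{i'}Q(X_i,X_{i'})\Big(\one\{T_{i'}=T_i\}-\frac1J\Big)+O(u^2n_i^2)\\
&\ge u\Big(1-\frac{n_i}J-Cun_i^2\Big)\ \ge\ u\Big(\frac1{2J}-Cn_i^2\one\{n_i\ge J\}\Big).
\end{align*}
The last step uses $1-n_i/J\ge1/J$ when $n_i<J$, together with the smallness of $u$.

Given $X_i$, the count $n_i-1$ is binomial with mean at most $4^dNb^d$. Hence $\E[n_i^4\one\{n_i\ge J\}]\le C(Nb^d)^{J-1}$. The weights are nonnegative and $\sum_i\omega_i\ge1$. So \eqref{eq:sumbias} and the Cauchy--Schwarz inequality give
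\[J\Delta\ge b^s\Big(\frac1{2J}-C\big(N^Jb^{(J-1)d}/\bar m\big)^{1/2}\Big).\]
Choose $b$ so that $N^Jb^{(J-1)d}/\bar m$ is a small constant. This is compatible with $Nb^d\le1$ because $\bar m\le N$, and it proves part A.

\medskip\noindent\emph{Part B.}
Let $\xi=\sum_k\zeta_k\psi_k$ with independent uniform signs, so that $\E\xi(x)=0$ and $\E\xi(x)^2=1$. All integrals are over the cube. Put $W=J+u\int\xi\ge3/2$ and
\[p_j=\frac{1+u\xi}W,\quad f_j=v\xi,\qquad p_{j'}=\frac1W,\quad f_{j'}=0\quad(j'\ne j).\]
The target conditional on $T=l$ is $v\int\xi$, which has prior mean zero. The average treatment effect equals
\[v\int\xi+\frac{uv}W\Big(\int\xi^2-\Big(\int\xi\Big)^2\Big),\]
which has prior mean at most $2uv/3$.

Given the other signs, half the log-likelihood ratio of the design for $\zeta_k$ is
\[\sum_{i:T_i=j}u\psi_k(X_i)(1+O(u))+O(uNb^d),\]
where the last term comes from the factor $W^{-N}$. Every summand is nonnegative. Fix a unit $i$ in arm $j$, keep only its summand, and use that $\tanh$ is increasing. This gives
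\[\E[\zeta_k\mid\text{design}]\ge u\big(\psi_k(X_i)-Cu-CNb^d\big).\]
Multiply by $\psi_k(X_i)$ and sum over $k$. If $Nb^d$ is a small constant, we obtain $\E[\xi(X_i)\mid\text{design}]\ge0.9u$. The weights in arm $j$ are nonnegative and sum to one, unless that arm is empty, which has probability $o(1)$. The prior mean of $\E\hat\tau_{jl}$ is therefore at least $0.8uv$. For either target, the average bias is at least $0.1b^s\ge aN^{-s/d}$.

\medskip\noindent\emph{Part C.}
If $d<2s$, take $p_1=p_2=1/2$ and constant regressions $f_1=-f_2=\pm aN^{-1/2}$. Le Cam's two-point bound gives the claim.

Now let $d\ge2s$. Code the arms by $t=\pm1$ and take $\xi$ as in part B. For $\varsigma=\pm1$, define a prior by
\[p_t=\frac{1+ut\xi}2,\qquad f_t=\varsigma v(\xi-ut).\]
The effect is the constant $-2\varsigma uv$, so the choice of $\hat\nu$ is irrelevant. The covariates are uniform under both priors.

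Condition on the covariates, and join two units if $|X_i-X_{i'}|_\infty<2b$. Different components involve different signs, so both mixture laws factor over components. On a component with $n$ units, the probability of treatments and outcomes $(t_i,y_i)$ is $4^{-n}G_\varsigma$, where
\[G_\varsigma=\E_\zeta\prod_i\big(1+ut_i\xi(X_i)\big)\big(1+\varsigma vy_i(\xi(X_i)-ut_i)\big)\ge2^{-n}.\]
For $n=1$, the identities $\E\xi=0$ and $\E\xi^2=1$ give $G_1=G_{-1}=1$.

For general $n$, $G_1-G_{-1}$ is a polynomial in $(u,v)$ that contains only odd powers of $v$. The absolute values of its coefficients sum to at most $C^n$. Its terms without a factor $u$ are odd in $\xi$ and so have mean zero. Hence $|G_1-G_{-1}|\le C^nuv$, and the squared Hellinger distance on the component is at most $C^nb^{2s}$.

By counting spanning trees, the expected number of components of size $n$ is at most $N(CNb^d)^{n-1}$. Squared Hellinger distance is subadditive over products. If $Nb^d$ is small, the squared distance between the two mixtures is thus at most
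\[Nb^{2s}\sum_{n\ge2}C^n(CNb^d)^{n-1}\le CN^2b^{d+2s}.\]
Let $b$ be a small multiple of $N^{-2/(d+2s)}$. Since $d\ge2s$, both $Nb^d$ and this distance are small. The two targets differ by $4b^s\geq aR_N$, so Le Cam's bound completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}
\begin{proof}
Let $h=h_*$. If $d\le2s$, then $m=N$ and $h^{2s}\le1/N$. If $d>2s$, then $1/m=h^{2s}=R_N^2$. In that case $Nh^d$ is a fixed negative power of $N$, so Assumption \ref{ass:pen}(b) holds with a suitable $K$. Theorem \ref{thm:upper} gives the upper bound in both cases.

Conversely, let $R^2$ be the worst-case risk of a weighting rule. By \eqref{eq:BV},
\[1/N\le\sup_{\mathcal P}\E\|\omega\|^2\le JLR^2.\]
So $R\ge aN^{-1/2}$, and Theorem \ref{thm:lower}.A applies with $\bar m=1/(JLR^2)$. It gives $R\ge a(R^2N^J)^{-s/((J-1)d)}$, which rearranges to $R\ge aN^{-Js/(2s+(J-1)d)}$. The statement for $J=2$ follows from Theorem \ref{thm:lower}.C.
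\end{proof}

\subsection{Proof of Corollary \ref{cor:clt}}
\begin{proof}
We argue along an arbitrary sequence of laws in $\mathcal P$, which gives uniformity. By the two lemmas and \eqref{eq:onOmega}, $M/\E M\to1$ in probability, and
\[V_{jl}=O_P(m^{-1}),\qquad\sum_i\omega_i^4=O_P(m^{-3}),\qquad B_{jl}=O_P(h^s+h^\alpha m^{-1/2})=o_P(m^{-1/2}).\]
H\"older's inequality gives $M^3\le(\sum_I\gamma_I^2)(\sum_I\kappa_I^{1/2})^2$. Hence
\[V_{jl}\ge\frac{\sum_I\gamma_I^2}{LM^2}\ge\frac M{L(\sum_I\kappa_I^{1/2})^2},\]
so $1/V_{jl}=O_P(m)$ by \eqref{eq:gauss}. Given the design, the noise terms $\eta_i$ are independent, and $\sum_i\omega_i^4/V_{jl}^2=O_P(1/m)$. Lyapunov's theorem, applied conditionally, gives the normal limit with $V_{jl}$ in place of $\hat V_{jl}$.

It remains to show $\hat V_{jl}/V_{jl}\to1$ in probability. By the conditional Chebyshev inequality,
\[\sum_{i:T_i\in\{j,l\}}\omega_i^2\eta_i^2=V_{jl}+O_P(m^{-3/2}).\]
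By the triangle inequality in $\ell^2$, it then suffices to prove $\E\sum_iw_i^2(\hat f_i-f_{T_i}(X_i))^2=o(m)$.

Let $\ell$ be the side of the cubes, and let $n_i$ be the number of outcomes averaged in $\hat f_i$. Given the design, the mean squared error of $\hat f_i$ is at most $C(\ell^{2\alpha}+1/n_i)$. The first term contributes $o(m)$ by Lemma \ref{lem:mass}.

For the second term, use \eqref{eq:wk} and condition on the members of $I$. Suppose its arm-$k$ member $i$ lies in the cube $A$, and put $q_{A}=\int_Ap_k$. Then $n_i-1$ is binomial with parameters $N-J$ and $q_A$, so the conditional mean of $1/n_i$ is at most $C/(Nq_A)$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality, the conditional mean of $Z(X_i)^J/n_i$ is at most $C(Nq_A)^{-1/2}$. Integrating over the tuple, arm $k$ contributes at most
\[Cm\sum_A(q_A/N)^{1/2}\le Cm(N\ell^d)^{-1/2}=o(m).\qedhere\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}
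\begin{proof}
By \eqref{eq:sandwich}, $0\le\kappa_I-\gamma_I\le(\kappa_Io_I)^{1/2}$. With \eqref{eq:o} and \eqref{eq:gauss}, this gives
\[\E\sum_I(\kappa_I-\gamma_I)\le Cm(Nh^d)^{1/2}=o(m),\qquad\E\sum_I\kappa_Io_I=o(m).\]
Since $m/M=O_P(1)$, the first claim follows. The same bounds show that, for $\theta\in\{1,2\}$ and bounded $g$,
\[\sum_{i:T_i=j}w_i^\theta g(X_i)=\sum_I\kappa_I^\theta g(X_{i_j})+o_P(m).\]
The array $\kappa^\theta$ is the optimal plan for entropic penalty $h^2/\theta$ and marginal penalty zero. By \eqref{eq:var}, the sum on the right has variance $O(m)$. By \eqref{eq:gauss} and the $L^1$-continuity of the $p_k$ under translation, its mean divided by $m$ converges to
\[J^{d/2}(\pi/\theta)^{(J-1)d/2}\int gp_*.\]
Taking $\theta=1$ gives the limits of $M/m$ and of $\int g\dd\hat\nu$. Taking $\theta=2$, with $g=\sigma_j^2$ in arm $j$ and $g=\sigma_l^2$ in arm $l$, gives the limit of $mV_{jl}$.
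\end{proof}

\end{document}
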